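\documentclass[11pt,a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\Ostar}{\mathcal{O}^*}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Best}{Best}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{example}{Example}

\title{Quantum Dynamic Programming Across the Subsets with Base $2^{3/4}$ for State-based Scheduling Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch 3em
\maketitle

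\begin{abstract}
Grange, Poss, Bourreau, T'kindt and Ploton combined dynamic programming with quantum search to solve several NP-hard scheduling problems on $n$ jobs in $\Ostar(1.728^n)$, up to a pseudo-polynomial factor. Miyamoto recently lowered the base of the underlying method to $1.70961$. We lower it to $2^{3/4}<1.682$ for \emph{state-based} problems, in which a job interacts with the earlier ones only through a state from a set $T$, such as the current time. Our bounded-error algorithm uses a quantum memory that can be read and written in superposition, and runs in $\Ostar(|T|^{16}\cdot 2^{3n/4})$. It applies to single-machine scheduling with release dates, deadlines and arbitrary nondecreasing job costs, and to the 3-machine flowshop. It improves on the earlier bounds when the processing times have $o(n)$ bits, whatever the weights. It also solves Minimum Set Cover on $n$ elements in $\Ostar(1.682^n)$. Precedence constraints are not covered.\\

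\noindent\textbf{keywords:} Quantum computing, Scheduling, Dynamic Programming, Exponential algorithms
\end{abstract}

\section{Introduction}

Many sequencing problems are solved in $\Ostar(2^n)$ by Dynamic Programming Across the Subsets (DPAS), where $\Ostar$ hides factors polynomial in the input length. \cite{Ambainis} showed that a quantum computer does better. They tabulate the optimal values of small subsets, and look for the best way to assemble them by nested quantum searches. This solves the Traveling Salesman Problem (TSP) and Minimum Set Cover in $\Ostar(1.728^n)$. \cite{Grange} brought the method to scheduling, where the cost of a set of jobs depends on its starting time. Their algorithm Q-DDPAS has the same base, in general with a pseudo-polynomial factor.

Later, \cite{Caroppo} and \cite{Dallant} studied how to trade time for memory in such algorithms. The base $1.728$ was first improved by \cite{Miyamoto}, who reached $1.70961$ for the TSP, Minimum Set Cover and some ordering problems by restricting one of the tables to a random set system. He does not treat scheduling, but his method appears to carry over, so we regard $1.70961$ as the base to beat. On the classical side, the announced refutation of the Exponential Time Hypothesis \citep[see][]{OpenAI} has led to subexponential algorithms for Set Cover with sets of bounded size \citep{Koana}, for the TSP \citep{Ameli}, and for vertex-ordering problems (arXiv:2612.48266). We know of no extension of these results to unrestricted Set Cover or to the scheduling problems below, even with polynomially bounded data.

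\paragraph{Scheduling problems and Q-DDPAS.}
We use the three-field notation. Job $j\in[n]:=\{1,\dots,n\}$ has a processing time $p_j$, and possibly a weight $w_j$, a release date $r_j$, a due date $d_j$ and a deadline $\tilde d_j$, all nonnegative integers. Its completion time is $C_j$.

The basic version of Q-DDPAS cuts a schedule into four quarters. Searching for the quarters takes only $2^{3n/4}$ steps, but tabulating all possible quarters takes $\binom{n}{n/4}\approx 2^{0.811n}$. The bases $1.728$ and $1.70961$ both come from making the tables smaller and the search longer. In both algorithms, the subsets to be tabulated are chosen without looking at the instance.

\paragraph{Our contributions.}
We give an algorithm, Q-SDPAS, that solves every state-based problem with state set $T$ in $\Ostar(|T|^{16}\cdot2^{3n/4})$ (Theorem~\ref{thm:main}). The exponential part of the whole algorithm thus drops to that of the search alone. Table~\ref{tab:results} lists the consequences.

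The algorithm chooses what to tabulate by sampling. It cuts the schedule into 28 blocks and optimizes random sets of jobs over 12 of them. We prove that one of two situations occurs. In the first, every group of 5 blocks of the optimal schedule shows up often in the samples, and joining the samples gives small tables that contain the optimal quarters. In the second, some group of optimal blocks is a \emph{fingerprint}: conditioned on it, each other optimal block shows up often. Guessing the fingerprint then leaves a short list for each block, and the lists can be merged quickly.

Fingerprints come from the container method \citep{Kleitman}. \cite{Koana} use containers to sparsify Set Cover and Hamiltonicity; see also the sparsification of \cite{Chen}. What is new here is to apply the idea to a family of partial solutions that is too large to list within our time bound. This requires a quantum sampler that remains cheap under conditioning (Lemma~\ref{lem:conditional}), and a way to use the case without a fingerprint (Lemma~\ref{lem:heavy}).

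\begin{table}[ht]
\small\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c c c||}
\hline
Problem & Q-SDPAS & Previously stated quantum bound\\
\hline\hline
$1|\tilde d_j|\sum w_jC_j$ & $\Ostar(P^{16}\cdot1.682^n)$ & $\Ostar(P\cdot1.728^n)$ \citep{Grange}\\ \hline
$1||\sum w_jT_j$ & $\Ostar(P^{16}\cdot1.682^n)$ & $\Ostar(P\cdot1.728^n)$ \citep{Grange}\\ \hline
$1|r_j|\sum w_jU_j$ & $\Ostar(P^{16}\cdot1.682^n)$ & $\Ostar(W^3P\cdot1.728^n)$ \citep{Grange}\\ \hline
$1|r_j|\sum w_jC_j$ & $\Ostar(P^{16}\cdot1.682^n)$ & $\Ostar(W^3P^4\cdot1.728^n)$ \citep{Grange}\\ \hline
$F3||C_{\max}$ & $\Ostar(P^{32}\cdot1.682^n)$ & $\Ostar(P^4\cdot1.728^n)$ \citep{Grange}\\ \hline
Minimum Set Cover & $\Ostar(1.682^n)$ & $\Ostar(1.70961^n)$ \citep{Miyamoto}\\ \hline
\end{tabular}
\caption{Worst-case running times. $P$ is the total processing time and $W$ the total weight.}
\label{tab:results}
\end{table}

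The result has three restrictions. First, the pseudo-polynomial factor has a high degree. Our bound is below $1.70961^n$ when $|T|\le2^{n/700}$, and in particular when the processing times have $o(n)$ bits, but the earlier bounds can be better for larger numbers. Second, we do not cover every problem that satisfies the abstract recurrences of \cite{Grange}. Of their six applications, $1|prec|\sum w_jC_j$ is left out. Third, like \cite{Miyamoto}, we write to memory in superposition, whereas Q-DDPAS only reads it.

\paragraph{Structure of the paper.}
Section~\ref{sec:state} defines state-based problems and their decomposition into blocks. Section~\ref{sec:algo} presents and analyzes the algorithm, and Section~\ref{sec:appli} derives Table~\ref{tab:results}. Numerical bounds on binomial coefficients are gathered in Appendix~\ref{app:bounds}.

\section{State-based DPAS}
\label{sec:state}

\subsection{A scheduling example}

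Consider $1||\sum w_jT_j$, where job $j$ costs $w_j\max(0,C_j-d_j)$. Cut an optimal schedule into blocks of consecutive jobs, and fix the time at which each block ends. Now select some blocks, adjacent or not, and redistribute their jobs among them so that every block keeps its duration. No other job moves, so no other job changes its cost. The selected blocks must therefore already be arranged as cheaply as possible.

Q-DDPAS uses this optimality principle for intervals of the schedule. We use it for arbitrary groups of blocks. It holds because the cost of a job depends on its predecessors only through the current time, and we now make this assumption abstract.

\subsection{General formulation of the recurrence}

\begin{definition}[State-based problem]
\label{def:state}
We are given $n$ jobs, a finite set $T$ of states with a polynomial-time indexing, an initial state $t_0$, and costs $c_j(t,t')\in\mathbb N\cup\{+\infty\}$ computable in polynomial time, for $j\in[n]$ and $t,t'\in T$. The problem is
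\[
\Pcal:\qquad \min_{\pi}\ \min_{t_1,\dots,t_n\in T}\ \sum_{s=1}^n c_{\pi(s)}(t_{s-1},t_s),
\]
where $\pi$ ranges over the permutations of $[n]$.
\end{definition}

Classically, $\Pcal$ is solved in $\Ostar(|T|^2\cdot2^n)$ by the recurrence
\begin{equation}
\tag{State-DPAS}\label{eq:dpas}
\OPT[J,t']=\min_{j\in J,\ t\in T}\bigl\{\OPT[J\setminus\{j\},t]+c_j(t,t')\bigr\},
\end{equation}
where $\OPT[\emptyset,t]$ is $0$ for $t=t_0$ and $+\infty$ otherwise.

We make two harmless changes. First, we assume that
\[
n=28m,\qquad\text{with $m$ a multiple of $100$.}
\]
This is achieved by adding a bounded number of jobs with $c_j(t,t)=0$ and $c_j(t,t')=+\infty$ for $t\ne t'$. Our target $2^{3n/4}$ then reads $2^{21m}$. Second, we replace $+\infty$ by an integer of polynomial length that exceeds every finite total cost.

Fix a vector $\tau=(\tau_1,\dots,\tau_{27})\in T^{27}$ of \emph{boundary states}, and put $\tau_0=t_0$. For $v\in[28]$ and a set $A$ of $m$ jobs, let $\gamma_v(A)$ be the least cost of processing the jobs of $A$, in any order, from state $\tau_{v-1}$ to state $\tau_v$. For $v=28$ the final state is free.

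\begin{definition}[Packing]
For $I\subseteq[28]$, an \emph{$I$-packing} is a family $X=(X_v)_{v\in I}$ of pairwise disjoint sets of $m$ jobs, called blocks. Its support is $\supp X=\bigcup_{v\in I}X_v$, and
\[
\cost(X)=\sum_{v\in I}\Bigl(29^n\,\gamma_v(X_v)+v\sum_{j\in X_v}29^{\,j-1}\Bigr).
\]
For $I'\subseteq I$, we write $X_{I'}$ for the restriction of $X$ to $I'$, and we say that $X$ \emph{extends} $X_{I'}$.
\end{definition}

The second terms add up to a number below $29^n$ whose digits in base $29$ describe $X$. They only break ties, and distinct packings have distinct costs. For a set $U$ of $|I|m$ jobs, let $\Best_I(U)$ be the cheapest $I$-packing with support $U$. Let
\[
X^*=\Best_{[28]}([n]).
\]
The optimal value of $\Pcal$ is the minimum over $\tau$ of $\sum_v\gamma_v(X_v^*)$. Until the proof of Theorem~\ref{thm:main}, the vector $\tau$ is fixed and our task is to find $X^*$.

\begin{property}[Exchange]
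\label{prop:exchange}
For every $I\subseteq[28]$, we have $X_I^*=\Best_I(\supp X_I^*)$.
\end{property}
\begin{proof}
Otherwise, replacing $X_I^*$ by the right-hand side gives a $[28]$-packing cheaper than $X^*$.
\end{proof}

\begin{lemma}
\label{lem:table}
The packings $\Best_I(U)$, for all $I$ of size $6$ and all $U$ of size $6m$, can be tabulated in $\Ostar(|T|^2\cdot2^{21m})$.
\end{lemma}
\begin{proof}
Let $I=\{v_1,\dots,v_6\}$. We run~\eqref{eq:dpas} from state $\tau_{v_1-1}$, on sets of at most $6m$ jobs, with two modifications. A job $j$ placed in a position between $(s-1)m+1$ and $sm$ costs $29^nc_j(t,t')+v_s29^{j-1}$. After position $sm$, the state is required to be $\tau_{v_s}$ (unless $v_s=28$), and it is then reset to $\tau_{v_{s+1}-1}$ if $s<6$. The value obtained for $U$ is $\cost(\Best_I(U))$, and we record a packing that attains it. By~\eqref{eq:b1}, at most $2^{21m}$ sets are considered. Each takes time $\Ostar(|T|^2)$.
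\end{proof}

\section{Hybrid algorithm for State-based DPAS}
\label{sec:algo}

We assume a quantum random access memory (QRAM) that can be read and written in superposition, as in \cite{Caroppo} and \cite{Miyamoto}. Tables are kept as sorted arrays, so a lookup takes polynomial time. The constants hidden in $\bigO$ and $\Omega$ are absolute.

\subsection{Subroutines from the literature}

We rely on three known results.

\begin{itemize}
\item \emph{Quantum Minimum Finding} \citep{DurrHoyer} finds a minimizer of a function on $N$ points with $\bigO(\sqrt N)$ evaluations and bounded error. At a polynomial cost, repetition makes its error smaller than any fixed inverse exponential in the input length. All running times and inverse probabilities below are at most exponential, so we treat this subroutine as exact, including when it is called in superposition.

\item \emph{Amplitude amplification} \citep{BHMT}. Suppose that a unitary procedure produces a good output with probability $\sin^2\theta>0$. For odd $k$, using the procedure, its inverse and a test for goodness $\bigO(k)$ times, one can multiply the probability of every good output by $\sin^2(k\theta)/\sin^2\theta$. If only a lower bound $p\le\sin^2\theta$ is known, $\bigO(p^{-1/2})$ uses suffice to find a good output with bounded error.

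\item \emph{Worst-case optimal joins} \citep{NPRR}, in the following special case. Let $Q$ be a set of 7 indices. For each $I\subseteq Q$ of size 5, let $\mathcal H_I$ be a set of at most $N$ tuples indexed by $I$. Then at most $N^{7/5}$ tuples indexed by $Q$ have all their restrictions in the sets $\mathcal H_I$, and they can be listed in $\Ostar(N^{7/5})$. The exponent comes from the fractional cover that gives weight $1/15$ to each of the 21 sets $I$.
\end{itemize}

\begin{remark}[Amplifying a trial]
\label{rem:amplify}
Suppose that a trial runs in time $\Delta$, returns either a solution or a failure, and returns an optimal solution with probability at least $p$. Then an optimal solution can be found with high probability in $\Ostar(\Delta/\sqrt p)$. Indeed, we make the trial unitary by deferring its measurements, amplify the event that it returns a solution below a given cost, and find the least such cost by binary search. The memory written by the trial has size $\Ostar(\Delta)$, so the reflections fit in this bound. If the assumption on $p$ is wrong, the time bound still holds and any solution returned is valid.
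\end{remark}

\subsection{Sampling partial schedules}

From now on, the table of Lemma~\ref{lem:table} is in the QRAM. A \emph{frame} is a pair $K=(K_1,K_2)$ of disjoint 6-element subsets of $[28]$. A \emph{candidate} for $K$ is a $(K_1\cup K_2)$-packing made of $\Best_{K_1}(A_1)$ and $\Best_{K_2}(A_2)$, where the \emph{sides} $A_1$ and $A_2$ are disjoint sets of $6m$ jobs. A candidate and its cost are obtained from its sides in polynomial time.

A \emph{level} is one of the 25 integers $i\in\{0,m/2,m,\dots,12m\}$. Two candidates for $K$ are in the same \emph{$i$-class} if they have the same support $U$, and each of the $12m-i$ highest-numbered jobs of $U$ is on the same side in both. The cheapest candidate of an $i$-class is an \emph{$i$-winner}.

An $i$-class is explored by trying the $2^i$ ways of placing the other jobs. Thus Quantum Minimum Finding computes its winner, or tests whether a candidate is an $i$-winner, in $\Ostar(2^{i/2})$. Classes merge as $i$ grows, so an $i$-winner is also a winner at every lower level.

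\begin{definition}[Popularity]
For a packing $F$, let $\mathcal W_{K,i}(F)$ be the set of $i$-winners for the frame $K$ that extend $F$. The \emph{popularity} of $F$ is
\[
\rho(F)=\max_{K,i}\ 2^{\,i-39.6m}\,|\mathcal W_{K,i}(F)|.
\]
\end{definition}

\begin{lemma}
\label{lem:popularity}
If $F'$ extends $F$, then $\rho(F')\le\rho(F)$. If $|I|=12$, then $\rho(X_I^*)\ge2^{-27.6m}$.
\end{lemma}
\begin{proof}
The first claim holds because $\mathcal W_{K,i}(F')\subseteq\mathcal W_{K,i}(F)$. For the second, split $I$ into a frame $K$. Property~\ref{prop:exchange} applied to $K_1$ and $K_2$ shows that $X_I^*$ is a candidate. Applied to $I$, it shows that $X_I^*$ is a winner at level $12m$.
\end{proof}

\begin{lemma}
\label{lem:sample}
There is a procedure \textsc{Sample}, running in $\Ostar(2^{6m})$, whose output extends any given packing $F$ with probability $\Omega(\rho(F))$.
\end{lemma}
\begin{proof}
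Choose a frame $K$ and a level $i$ uniformly among the constantly many possibilities. Choose uniformly a set $U$ of $12m$ jobs, and a side for each of its $12m-i$ highest-numbered jobs. If these choices describe an $i$-class, return its winner; otherwise fail. Given $K$ and $i$, each $i$-winner is returned with probability $\binom{n}{12m}^{-1}2^{i-12m}$. By~\eqref{eq:b2}, this is at least $2^{i-39.6m}$. It remains to sum over $\mathcal W_{K,i}(F)$ for the pair $(K,i)$ that attains $\rho(F)$.
\end{proof}

We also need samples that extend a given packing $F$. Applying the full winner test to random extensions of $F$ would be too slow. Instead, we apply the tests in increasing order of level. A bound on $\rho(F)$ limits the number of survivors at every level, so expensive tests are rarely needed. The recursive amplification in the proof follows \cite{Aaronson}.

\begin{lemma}
\label{lem:conditional}
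Let $F$ be a packing with $r\le11$ blocks, and let $q\ge2^{-27.6m}$ be a power of two. There is a procedure $\textsc{Extend}(F,q)$ that runs in
\[
\Ostar\bigl(2^{6.25m}+q^{-1/2}\,2^{(8.71-1.5r)m}\bigr)
\]
and has the following property. If $\rho(F)\le q$, then for every packing $F'$ extending $F$, the output extends $F'$ with probability $\Omega(\rho(F')/q)$.
\end{lemma}
\begin{proof}
We first describe one filtering step. Call a unitary procedure an \emph{$M$-sampler} for a set $S$ if it returns all elements of $S$ with the same probability $p$, where $\Omega(1/M)\le p\le1/M$. It may also return other values. Let $S'\subseteq S$ be nonempty, with $|S'|\le M'\le M$. Let $k$ be the largest odd integer not exceeding $\sqrt{M/M'}$, so that $k\ge\frac13\sqrt{M/M'}$. We amplify the event $S'$ with parameter $k$. We have $\sin^2\theta=p|S'|\le M'/M$, hence $k\theta\le\frac\pi2k\sin\theta\le\frac\pi2$. Therefore
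\[
\tfrac2\pi\,k\sin\theta\le\sin(k\theta)\le k\sin\theta .
\]
All elements of $S'$ now have the same probability, which lies between $\frac4{\pi^2}k^2p$ and $k^2p$. We have obtained an $M'$-sampler for $S'$ with $\bigO(\sqrt{M/M'})$ calls to the old sampler and to a membership test for $S'$. If $S'$ is empty, this conclusion holds trivially.

The procedure chooses uniformly a level and a frame $K$ that contains the indices of $F$. For each level $i$, put
\[
S_i=\mathcal W_{K,i}(F),\qquad M_i=q\,2^{39.6m-i}\ge1.
\]
The sets $S_i$ decrease with $i$, and $\rho(F)\le q$ gives $|S_i|\le M_i$.

A candidate extending $F$ is determined by its $(12-r)m$ jobs outside $\supp F$ and by their sides. By~\eqref{eq:b3}, there are at most $E=2^{(9.02+3(12-r))m}$ such choices. We number them and add dummy choices to reach a total of $\max(E,M_0)$. The uniform superposition over these choices, followed by one filtering step, is an $M_0$-sampler for $S_0$. Its running time is $\Delta_0=\Ostar(1+\sqrt{E/M_0})$.

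Since $M_{i-m/2}/M_i=2^{m/2}$, further filtering steps give $M_i$-samplers for the sets $S_i$, with running times
\[
\Delta_i=\bigO(2^{m/4})\cdot\bigl(\Delta_{i-m/2}+\Ostar(2^{i/2})\bigr).
\]
There are at most 24 such steps, so the hidden constants stay bounded, and
\[
\Delta_i=\Ostar\bigl(2^{i/2}(\Delta_0+2^{m/4})\bigr)
=\Ostar\bigl(2^{6.25m}+2^{6m}\sqrt{E/M_0}\bigr).
\]
This is the announced time. The numbers of iterations depend only on $m$, $r$ and $q$, so it holds for every $F$.

The procedure runs the sampler of the chosen level. With constant probability, the chosen pair $(K,i)$ attains $\rho(F')$. The output then extends $F'$ with probability $\Omega(|\mathcal W_{K,i}(F')|/M_i)=\Omega(\rho(F')/q)$.
\end{proof}

\subsection{Popular packings and fingerprints}

Table~\ref{tab:param} fixes thresholds $g_5<\dots<g_{12}$, with differences $\lambda_r=g_{r+1}-g_r$. Its other columns are used later. For $5\le r\le12$, a packing $F$ with $r$ blocks is \emph{popular} if $\rho(F)\ge2^{-g_rm}$.

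\begin{table}[ht]
\small\centering
\begin{tabular}{||c c c c c c||}
\hline
$r$ & $g_r$ & $\lambda_r$ & $(a,b,e)$ & $\Phi_r$ & $g_r/2+\Phi_r\lambda_r$\\
\hline\hline
5 & 15.00 & 2.00 & $(6,4,7)$ & 6.75 & 21.00\\
6 & 17.00 & 1.92 & $(6,4,6)$ & 6.50 & 20.98\\
7 & 18.92 & 1.92 & $(6,3,6)$ & 6.00 & 20.98\\
8 & 20.84 & 1.76 & $(6,3,5)$ & 6.00 & 20.98\\
9 & 22.60 & 1.76 & $(5,3,6)$ & 5.50 & 20.98\\
10 & 24.36 & 1.68 & $(5,3,5)$ & 5.25 & 21.00\\
11 & 26.04 & 1.56 & $(5,3,4)$ & 5.00 & 20.82\\
12 & 27.60 & & & & \\
\hline
\end{tabular}
\caption{Parameters of Q-SDPAS. For $r\le11$, we have $2a+b+e=28-r$, $e\le2b$, and $\Phi_r=\max\{a,\ a/2+b/2+e/4\}$.}
\label{tab:param}
\end{table}

\begin{lemma}
\label{lem:dichotomy}
At least one of the following holds.
\begin{enumerate}
\item[(A)] $X_I^*$ is popular for every $I$ of size $5$.
\item[(B)] There is a set $I$ of size $r\in\{5,\dots,11\}$ such that, for every $v\notin I$,
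\[
2^{-g_{r+1}m}\le\rho(X^*_{I\cup\{v\}})\le\rho(X_I^*)<2^{-g_rm}.
\]
\end{enumerate}
In case (B), we call $X_I^*$ a \emph{fingerprint}.
\end{lemma}
\begin{proof}
Suppose that (A) fails. Among the sets $I$ with $5\le|I|\le12$ for which $X_I^*$ is not popular, take a largest one. By Lemma~\ref{lem:popularity}, $|I|\ne12$. The first inequality follows from maximality, and the second from the same lemma.
\end{proof}

\begin{lemma}
\label{lem:heavy}
There is a procedure \textsc{Join}, running in $\Ostar(2^{21m})$, that returns $X^*$ with probability at least $2/3$ in case (A).
\end{lemma}
\begin{proof}
Call \textsc{Sample} $N=\kappa\,2^{15m}$ times, where $\kappa$ is a large constant. This takes $\Ostar(2^{21m})$. For each $I$ of size 5, let $\mathcal H_I$ be the set of $I$-packings that some output extends. In case (A), each call extends $X_I^*$ with probability $\Omega(2^{-15m})$. There are constantly many sets $I$, so with probability at least $9/10$ we have $X_I^*\in\mathcal H_I$ for all of them. Assume this event.

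Split $[28]$ into four sets $Q_1,\dots,Q_4$ of size 7. For each $s$, list the $Q_s$-packings whose restrictions to 5 indices all belong to the sets $\mathcal H_I$. The join algorithm does so in $\Ostar(N^{7/5})=\Ostar(2^{21m})$, and the list contains $X^*_{Q_s}$. Store the cheapest listed packing for each support $U$. Let $f_s(U)$ be its cost, or $+\infty$ if there is none. Then
\[
\cost(X^*)=\min_{|U|=14m}\Bigl\{\min_{A\subseteq U}\bigl(f_1(A)+f_2(U\setminus A)\bigr)+\min_{A\subseteq\overline U}\bigl(f_3(A)+f_4(\overline U\setminus A)\bigr)\Bigr\},
\]
where $\overline U=[n]\setminus U$. Indeed, every finite value on the right is the cost of a $[28]$-packing, and $X^*$ is among these packings. As in \cite{Ambainis}, two nested levels of Quantum Minimum Finding compute the minimizer, in $\Ostar(\sqrt{2^{28m}\cdot2^{14m}})=\Ostar(2^{21m})$.
\end{proof}

Here and below, each block is stored with its cost $\gamma_v$, which is recorded in the table of Lemma~\ref{lem:table}. The cost of any packing assembled from sampled blocks is therefore known.

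\subsection{Completing a fingerprint}

The next lemma merges short lists of blocks. It uses the four-list method of \cite{SS}, in the unbalanced quantum form known for the $k$-XOR problem \citep{Schrottenloher}. We include a proof because we need it for arbitrary lists and with costs.

\begin{lemma}
\label{lem:merge}
Let $F$ be an $I$-packing with $r=|I|\in\{5,\dots,11\}$. For each $v\notin I$, let $L_v$ be a list of at most $N$ blocks. There is a procedure \textsc{Merge}, running in $\Ostar(N^{\Phi_r})$, that returns a $[28]$-packing or a failure. If $F=X_I^*$ and $X_v^*\in L_v$ for all $v\notin I$, it returns $X^*$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Take $(a,b,e)$ from Table~\ref{tab:param}. Split $[28]\setminus I$ into sets $I_1,I_2,I_3,I_4$ of sizes $a,b,a,e$, and let $\Pi_s=\prod_{v\in I_s}L_v$. Throughout, a combination of blocks that overlap is discarded.

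For $s\in\{1,3\}$, build a table $\mathcal T_s$ that keeps the cheapest packing of $\Pi_s$ for each support. Choose a uniformly random linear map $\chi:\mathbb F_2^n\to\mathbb F_2^\ell$, where $8N^a\le2^\ell<16N^a$. For a packing $Y$, let $\chi(Y)$ be the image of the incidence vector of $\supp Y$. This is additive over disjoint unions. Keep at most one entry of each table for each value of $\chi$. These steps take $\Ostar(N^a)$.

Divide $\Pi_2$, implicitly, into $\bigO(N^{b-e/2})$ chunks of size $\bigO(N^{e/2})$. Given a chunk and a vector $z\in\mathbb F_2^\ell$, proceed as follows.
\begin{enumerate}
\item For each $Y_2$ in the chunk, fetch $Y_1\in\mathcal T_1$ with $\chi(Y_1)=z+\chi(Y_2)$, if it exists. Put the packings $Y_1\cup Y_2$ in a table $\mathcal D$, keeping the cheapest one for each support.
\item For a given $Y_4\in\Pi_4$, fetch $Y_3\in\mathcal T_3$ with $\chi(Y_3)=\chi([n])+\chi(F)+z+\chi(Y_4)$. Then look in $\mathcal D$ for the complement of $\supp(F\cup Y_3\cup Y_4)$. This gives a $[28]$-packing or a failure. Find the cheapest outcome by Quantum Minimum Finding over $Y_4$.
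\end{enumerate}
Each step takes $\Ostar(N^{e/2})$. We apply Quantum Minimum Finding over the chunk and $z$. The total time is
\[
\Ostar\bigl(N^a+\sqrt{N^{a+b-e/2}}\cdot N^{e/2}\bigr)=\Ostar(N^{\Phi_r}).
\]

Now suppose that $F=X_I^*$ and that the lists contain the blocks of $X^*$. By Property~\ref{prop:exchange}, $X^*_{I_s}$ enters $\mathcal T_s$ for $s\in\{1,3\}$. The entries of a table have distinct supports, so any two have the same image with probability $2^{-\ell}$. Hence, with probability at least $3/4$, neither $X^*_{I_1}$ nor $X^*_{I_3}$ shares its image with another entry of its table. In that event, consider $z=\chi(X^*_{I_1\cup I_2})$ and the chunk containing $X^*_{I_2}$. Step~1 produces $X^*_{I_1\cup I_2}$, and keeps it by Property~\ref{prop:exchange}. Step~2 obtains $X^*$ from $Y_4=X^*_{I_4}$. No outcome is cheaper, so $X^*$ is returned.
\end{proof}

The algorithm does not know the fingerprint, so it samples one. A \emph{trial} has two parameters: a set $I$ of size $r\in\{5,\dots,11\}$, and a power of two $\Lambda$ with $1\le\Lambda\le2^{\lambda_rm}$. We put $q=\Lambda\,2^{-g_{r+1}m}$, and let $\kappa$ be a large constant. The trial is Algorithm~\ref{alg:trial}.

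\begin{algorithm}[ht]
\caption{$\textsc{Trial}(I,\Lambda)$}
\label{alg:trial}
\KwOut{a $[28]$-packing, or a failure}
Call \textsc{Sample}, and let $F$ be the restriction of its output to $I$ (fail if this is undefined)\;
Call $\textsc{Extend}(F,q)$ independently $\kappa\Lambda$ times\;
For each $v\notin I$, let $L_v$ be the list of blocks of index $v$ in the packings obtained\;
Return the result of \textsc{Merge} on $F$ and the lists $L_v$\;
\end{algorithm}

\begin{lemma}
\label{lem:trial}
For all parameters, $\textsc{Trial}(I,\Lambda)$ runs in $\Ostar(\sqrt q\cdot2^{21m})$. In case (B), there are parameters for which it returns $X^*$ with probability $\Omega(q)$.
\end{lemma}
\begin{proof}
We begin with the probability. Let $X_I^*$ be a fingerprint, and let $\Lambda\ge1$ be the least power of two such that $\rho(X_I^*)\le\Lambda2^{-g_{r+1}m}$. Since $\lambda_rm$ is an integer, the inequalities of case (B) give
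\[
\Lambda\le2^{\lambda_rm}\qquad\text{and}\qquad q/2\le\rho(X_I^*)\le q.
\]
By Lemma~\ref{lem:sample}, we obtain $F=X_I^*$ with probability $\Omega(q)$. Assume this event. By Lemma~\ref{lem:conditional}, each call to \textsc{Extend} contributes a given block $X_v^*$, $v\notin I$, with probability $\Omega(2^{-g_{r+1}m}/q)=\Omega(1/\Lambda)$. For $\kappa$ large enough, $X_v^*\in L_v$ holds for all $v\notin I$ with probability at least $1/2$. Lemma~\ref{lem:merge} then applies.

We turn to the running time. By Lemmas~\ref{lem:sample}, \ref{lem:conditional} and~\ref{lem:merge}, it is
\[
\Ostar\bigl(\Lambda\,2^{6.25m}+\Lambda\,q^{-1/2}\,2^{(8.71-1.5r)m}+\Lambda^{\Phi_r}\bigr).
\]
We multiply each term by $q^{-1/2}=\Lambda^{-1/2}2^{g_{r+1}m/2}$ and use $\Lambda\le2^{\lambda_rm}$.
\begin{itemize}
\item The first term gives at most $2^{(g_{r+1}/2+\lambda_r/2+6.25)m}$. Table~\ref{tab:param} shows that $g_{r+1}+\lambda_r\le29.16$, so this is at most $2^{20.83m}$.
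\item The second gives $2^{(g_{r+1}+8.71-1.5r)m}$. All differences $\lambda_r$ exceed $1.5$, so this is largest for $r=11$, where it equals $2^{19.81m}$.
\item The third gives $\Lambda^{\Phi_r-1/2}2^{g_{r+1}m/2}\le2^{(g_r/2+\Phi_r\lambda_r)m}$. By the last column of Table~\ref{tab:param}, this is at most $2^{21m}$.\qedhere
\end{itemize}
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg:main} treats both cases without deciding which one holds. In particular, it never computes a popularity.

\begin{algorithm}[ht]
\caption{Q-SDPAS for given boundary states}
\label{alg:main}
\KwIn{a state-based problem, and $\tau\in T^{27}$}
\KwOut{$X^*$ with probability at least $2/3$}
\Begin(\textbf{dynamic programming part}){
Store the table of Lemma~\ref{lem:table} in the QRAM\;
}
\Begin(\textbf{quantum part}){
Run \textsc{Join}\;
\For{all parameters $(I,\Lambda)$}{
Amplify $\textsc{Trial}(I,\Lambda)$ as in Remark~\ref{rem:amplify}, with the bound $p=\Omega(q)$ of Lemma~\ref{lem:trial}\;
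}
Return the cheapest $[28]$-packing found\;
}
\end{algorithm}

\begin{theorem}
\label{thm:main}
With a QRAM that can be read and written in superposition, every state-based problem with $n$ jobs and state set $T$ is solved by a bounded-error quantum algorithm in
\[
\Ostar\bigl(|T|^{16}\cdot2^{3n/4}\bigr)\subseteq\Ostar\bigl(|T|^{16}\cdot1.682^n\bigr).
\]
\end{theorem}
\begin{proof}
Fix $\tau$. The dynamic programming part of Algorithm~\ref{alg:main} takes $\Ostar(|T|^2\cdot2^{21m})$, and \textsc{Join} takes $\Ostar(2^{21m})$. There are $\bigO(n)$ pairs $(I,\Lambda)$. By Lemma~\ref{lem:trial} and Remark~\ref{rem:amplify}, each takes $\Ostar(2^{21m})$.

By Lemma~\ref{lem:dichotomy}, case (A) or case (B) holds. Lemma~\ref{lem:heavy} in the first case, and Lemma~\ref{lem:trial} in the second, show that $X^*$ is found with probability at least $2/3$. It is then returned, because no $[28]$-packing is cheaper. Running~\eqref{eq:dpas} inside each block turns the returned packing into a solution of $\Pcal$, within the same time bound.

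Finally, consider the trial that draws $\tau$ uniformly from $T^{27}$ and performs this computation. With probability at least $|T|^{-27}$, the vector $\tau$ consists of the states $t_m,t_{2m},\dots,t_{27m}$ of an optimal solution. The trial therefore returns an optimal solution of $\Pcal$ with probability at least $\frac23|T|^{-27}$. By Remark~\ref{rem:amplify}, we solve $\Pcal$ in $\Ostar(|T|^{27/2}\cdot|T|^2\cdot2^{21m})$, and $21m=3n/4$.
\end{proof}

\section{Application to the scheduling literature}
\label{sec:appli}

It remains to write the problems of Table~\ref{tab:results} in the form of Definition~\ref{def:state}. Recall that $P$ is the total processing time, which we may assume to be positive.

\subsection{Single-machine scheduling}

\begin{example}[$1|r_j,\tilde d_j|\sum f_j(C_j)$]
Let each $f_j:\mathbb N\to\mathbb N$ be nondecreasing and computable in polynomial time. For a given permutation, it is optimal to start every job as early as possible. Each completion time is then a release date plus a sum of processing times. We take
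\[
T=\{0\}\cup\{r_j+s: j\in[n],\ 0\le s\le P\},\qquad t_0=0,
\]
and
\[
c_j(t,t')=\begin{cases}f_j(t')&\text{if }t'=\max(t,r_j)+p_j\text{ and }t'\le\tilde d_j,\\+\infty&\text{otherwise.}\end{cases}
\]
Since $|T|=\bigO(nP)$, Theorem~\ref{thm:main} gives $\Ostar(P^{16}\cdot2^{3n/4})$. The first four rows of Table~\ref{tab:results} are special cases, in which $f_j(t)$ is $w_jt$, or $w_j\max(0,t-d_j)$, or $w_j\mathbf 1_{t>d_j}$. Weights and dates affect the running time only through their bit length. For the two problems with release dates, this also removes the factor $W^3$ of \cite{Grange}.
\end{example}

\begin{remark}
With precedence constraints, moving a job between two blocks may conflict with a job of an intermediate block. Property~\ref{prop:exchange} is then lost, which is why our argument does not apply to $1|prec|\sum w_jC_j$.
\end{remark}

\subsection{Flowshop and Set Cover}

\begin{example}[$F3||C_{\max}$]
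We minimize the makespan over permutation schedules, where job $j$ has processing times $p_{1j},p_{2j},p_{3j}$. The state $(x,y)\in\{0,\dots,P\}^2$ records how much later than machine 1 the machines 2 and 3 become free. It starts at $(0,0)$. Job $j$ leads from $(x,y)$ to
\[
x'=\max(x-p_{1j},0)+p_{2j},\qquad y'=\max(y-p_{1j},x')+p_{3j}.
\]
The cost of this transition is $p_{1j}+y'-y\ge0$, which is the increase in the makespan. All other transitions cost $+\infty$. Since $|T|=(P+1)^2$, Theorem~\ref{thm:main} gives $\Ostar(P^{32}\cdot2^{3n/4})$.
\end{example}

\begin{example}[Minimum Set Cover]
Given $S_1,\dots,S_N\subseteq[n]$, view the elements as jobs and the sets as machine setups. Let $T=\{0,\dots,N\}$ and $t_0=0$. Put $c_j(t,t')=\mathbf 1_{t\ne t'}$ if $t'\ge1$ and $j\in S_{t'}$, and $c_j(t,t')=+\infty$ otherwise. A solution of finite cost $k$ uses at most $k$ sets, and they cover $[n]$. Conversely, a cover by $k$ sets gives a solution of cost at most $k$, by processing the elements set by set. As $|T|$ is polynomial in the input length, Theorem~\ref{thm:main} gives $\Ostar(2^{3n/4})$.
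\end{example}

\section{Conclusion}

For state-based problems, the base of quantum dynamic programming across the subsets can be lowered to $2^{3/4}$, at the price of a factor $|T|^{16}$ and of a writable QRAM. The gain comes from the optimality of non-adjacent groups of blocks, which lets samples from the instance guide the search. We leave open whether the same base can be reached with precedence constraints, or with a factor linear in $|T|$. A smaller base would require, among other things, a faster search over the four quarters in Lemma~\ref{lem:heavy}. That search does not yet exploit the sparsity of its tables.

\appendix

\section{Bounds on binomial coefficients}
\label{app:bounds}

Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$. For $0<x\le1/2$, we have the standard estimate $\sum_{j\le xn}\binom nj\le2^{H(x)n}$. With $n=28m$, the values $28H(3/14)=20.988\ldots$ and $28H(3/7)=27.586\ldots$ give
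\begin{align}
\sum_{j\le6m}\binom nj&\le2^{21m},\label{eq:b1}\\
\binom n{12m}&\le2^{27.6m}.\label{eq:b2}
\end{align}
The binomial theorem gives $\binom nj4^{-j}\le(5/4)^n$. Since $28\log_2(5/4)=9.013\ldots$, it follows that
\begin{equation}
\binom nj\,2^j\le2^{9.02m+3j}\qquad\text{for }0\le j\le n.\label{eq:b3}
\end{equation}

\end{document}
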